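\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,parskip}
\newcommand{\E}{\mathbb E}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dm}{\,d\mathsf m}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cK}{\mathcal K}
\newcommand{\tP}{\widetilde\Pi_p}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\title{The regularity of Coiflets of high order, and minimax estimation of Functional Principal Components beyond the H\"older rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wavelet estimators for discretized functional data rely on Coiflets of high order, whose analytic properties are known mainly from numerical tables. For every $N$, we construct orthonormal Coiflet bases with $2N$ vanishing moments and Daubechies' filter length $6N$, and we determine their H\"older exponent: it equals $N\log_2(4/3)+\frac13\log_2N+O(1)$. These Coiflets are therefore smoother, by an unbounded margin, than the Daubechies wavelets with as many vanishing moments. Their scaling functions converge to Shannon's and obey sampling inequalities that are uniform in $N$. We then consider $n$ noisy curves observed at $p$ common points, with eigenvalues $\lambda_j\lesssim j^{-\gamma-1}$ and eigenfunctions such that $\|\psi_j^{(k)}\|_\infty\lesssim j^{k+\varsigma}$ for $k\le m$, with $m$ large enough. Under a fourth moment bound, the minimax risk for an eigenfunction with eigengap $\Delta$ is of order $1\wedge\Delta^{-2}(n^{-1}+p^{-2\theta})$, where $\theta=2m(\gamma+1)/(2m+2\varsigma+1)$, uniformly in its rank. We also obtain the minimax rate for eigenvalues. The exponent $\theta$ exceeds the H\"older index $\gamma-2\varsigma$ previously used for such processes, and the Coiflet estimator attains it.
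\end{abstract}

\section{Introduction}

Functional Principal Component Analysis (FPCA) summarizes a sample of curves by the leading eigenelements of their covariance operator. When $n$ curves are recorded with noise at $p$ common points, the risk contains a sampling term and a discretization term. This was established for the mean in \cite{CY11}, and for the principal components of rough processes in \cite{BPRR25}. Related results concern finite-rank models in a reproducing kernel space \cite{AW12}, the supremum norm \cite{HW26}, and eigenfunctions of diverging index \cite{ZWY25,YY26}.

Our starting point is the work of Bourarach, Picard, Rivoirard and Roche \cite{BPRR26}. For an $\alpha$-H\"older kernel they obtain the rate $n^{-1}+p^{-2\alpha}$, with an estimator that uses the samples as coefficients in a Coiflet basis. Their analysis raises two questions.

The first concerns the basis. Arbitrary smoothness calls for orthonormal Coiflets of arbitrarily high order, and an estimator that does not know the smoothness calls for bounds that are uniform in the order. Daubechies \cite{Dau93} reduced the design of Coiflet filters of length $6N$ to $N$ quadratic equations in $N$ unknowns, and solved them numerically for small $N$. Further computations appear in \cite{Wei98,MBH99,CFN08}. Han \cite{Han10} constructed complex-valued analogues of arbitrarily high order, and Lawton \cite{Law04} studied Hermite interpolation by orthogonal filters of unrestricted length. However, a real solution of Daubechies' equations is only a filter. The equations do not tell whether it generates an orthonormal basis, how smooth that basis is, or how it behaves as $N$ grows. For the Daubechies wavelets such questions were settled by means of an explicit formula for the modulus of the filter \cite{CC92,Vol92,LS00}. No such formula is available for Coiflets.

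The second question concerns the rate. Theorem 5 of \cite{BPRR26} places processes with decaying eigenvalues and regular eigenfunctions in a H\"older class, but their simulations on such processes converge much faster than $p^{-2\alpha}$. They also leave open the exact dependence on the rank and the minimax rate for eigenvalues.

We address both questions.
\begin{enumerate}
\item We single out a class of \emph{positive} Coiflet filters and prove that it is non-empty for every order. Its members generate orthonormal bases and approach the Shannon basis, with explicit bounds (Theorem~\ref{thm:exist}).
\item We determine the regularity of all these bases up to a bounded error (Theorem~\ref{thm:reg}). It is governed by an exponent $1/3$, where the Daubechies wavelets have $1/4$.
\item We find the minimax rates for eigenfunctions and eigenvalues over Karhunen--Lo\`eve classes, with constants free of the rank and of the eigengap (Theorems~\ref{thm:lb} and~\ref{thm:ub}). In the periodic case, one Coiflet estimator of growing order is optimal over all these classes.
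\end{enumerate}

\paragraph{Outline of the paper.}
Section~\ref{sec:model} defines the model and Section~\ref{sec:lb} gives the lower bounds. Section~\ref{sec:coif} contains the results on Coiflets, which are used in Section~\ref{sec:ub} for the upper bounds. Examples follow in Section~\ref{sec:ex}. All proofs are in Section~\ref{sec:proofs}.

\paragraph{Notation:}
We write $\|\cdot\|$ for the norm of $\mathbb L^2([0,1])$, $\|\cdot\|_{\mathcal L}$ for the operator norm, and $\widehat\phi(\omega)=\int\phi(t)e^{-i\omega t}dt$. The negative part of $t$ is $t_-=\max(-t,0)$. Positive constants $c,C$ may change from line to line, and $A\asymp B$ means $cB\le A\le CB$.

\section{Model and regularity classes}\label{sec:model}

As in \cite{BPRR26}, the data are
\[
Y_i(t_k)=X_i(t_k)+\varepsilon_{i,k},\qquad t_k=k/p,\quad 1\le i\le n,\quad 0\le k<p.
\]
The $X_i$ are independent copies of a centered process $X$. The errors are i.i.d.\ $\mathcal N(0,\sigma^2)$ and independent of the $X_i$, and $\sigma$ is known.

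Fix $\gamma>2\varsigma\ge0$, an integer $m>\gamma+\frac12-\varsigma$, and $M>0$. Let $\cK$ be the set of laws of $X$ with $\sup_t\E X(t)^4\le M$ whose covariance kernel is $\sum_j\lambda_j\psi_j(s)\psi_j(t)$, where $(\psi_j)$ is a finite or infinite orthonormal family, $(\lambda_j)$ is non-increasing, and
\begin{equation}\label{eq:class}
0\le\lambda_j\le Mj^{-\gamma-1},\qquad \|\psi_j^{(k)}\|_\infty\le Mj^{k+\varsigma}\quad(0\le k\le m).
\end{equation}
These are the conditions of \cite[Theorem 5]{BPRR26}, imposed on $m$ derivatives only. We denote the covariance operator by $\Gamma$.

For $\ell\ge1$ and $0<\Delta\le\ell^{-\gamma-1}$, let $\cK_\ell(\Delta)$ be the subclass in which $\lambda_\ell$ is simple and at distance at least $\Delta$ from the rest of the spectrum. In $\cK_\ell^{\rm per}(\Delta)$, the $\psi_j$ are moreover $1$-periodic functions of class $C^m$. We set
\[
\theta=\frac{2m(\gamma+1)}{2m+2\varsigma+1},\qquad \epsilon_{n,p}^2=\frac1n+\frac1{p^{2\theta}} .
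\]
Given an estimator $\widehat\psi_\ell$, we write $\psi_{\ell,\pm}$ for whichever of $\pm\psi_\ell$ is closer to it.

\section{Minimax lower bounds}\label{sec:lb}

\begin{thm}\label{thm:lb}
There are $M_0,c>0$, depending only on $(\gamma,\varsigma,m)$, such that for $M\ge M_0$ and all $n,p,\ell,\Delta$,
\begin{align*}
\inf_{\widehat\psi_\ell}\sup_{\cK^{\rm per}_\ell(\Delta)}\E\|\widehat\psi_\ell-\psi_{\ell,\pm}\|^2&\ge c\,\big(1\wedge\Delta^{-2}\epsilon_{n,p}^2\big),\\
\inf_{\widehat\lambda_\ell}\sup_{\cK^{\rm per}_\ell(\Delta)}\E(\widehat\lambda_\ell-\lambda_\ell)^2&\ge c\,\big(\ell^{-2\gamma-2}\wedge\epsilon_{n,p}^2\big).
\end{align*}
\end{thm}

The proof, in Subsection~\ref{sub:lb}, uses aliasing, as does that of \cite[Theorem 2]{BPRR26}. Condition \eqref{eq:class} prevents an eigenfunction of small index from oscillating at frequency $p$. Such an oscillation can however be shared among $J$ eigenfunctions, each carrying it with amplitude $J^{-1/2}$. The smallest admissible $J$ satisfies $J^{-\gamma-1}\asymp p^{-\theta}$.

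\section{Smooth Coiflets of every order}\label{sec:coif}

A \emph{Coiflet filter of order $N$} is a trigonometric polynomial $H(\xi)=\sum_{k=-2N}^{4N-1}h_ke^{-ik\xi}$ with real coefficients such that
\begin{equation}\label{eq:coif}
|H(\xi)|^2+|H(\xi+\pi)|^2=1,\qquad |1-H(\xi)|+|H(\xi+\pi)|=O(\xi^{2N})\quad(\xi\to0).
\end{equation}
This is the definition of \cite{Dau93}, including the position of the support. The scaling function is given by $\widehat\phi(\omega)=\prod_{j\ge1}H(2^{-j}\omega)$ and is supported in $[-2N,4N-1]$. We call $H$ and $\phi$ \emph{positive} if
\begin{equation}\label{eq:pos}
0\le\re\big(H(\xi)+H(\xi+\pi)\big)-1\le\tfrac5{11}\sin^{2N}\xi\qquad\text{for all }\xi.
\end{equation}

\begin{thm}\label{thm:exist}
Positive Coiflet filters exist for every $N\ge1$. Each of them has the following properties.
\begin{enumerate}
\item[(i)] $\re H>0$ on $(-\pi,\pi)$, and $\phi$ generates an orthonormal wavelet basis. For $0\le r<2N$, the $r$-th moment of $\phi$ is $1_{\{r=0\}}$ and that of the wavelet is zero.
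\item[(ii)] For $|\omega|\le\pi$, we have $0\le1-\re\widehat\phi(\omega)\le4\sin^{4N}(\omega/2)$. In particular, the $\mathbb L^2(\mathbb R)$ distance from $\phi$ to $\sin(\pi t)/(\pi t)$ is at most $CN^{-1/4}$, with $C$ absolute.
\end{enumerate}
\end{thm}

Let $s(\phi)$ be the supremum of the $s>0$ such that $\phi\in C^s(\mathbb R)$, with $\sup\emptyset=0$.

\begin{thm}\label{thm:reg}
There is an absolute constant $C$ such that every positive Coiflet of order $N$ satisfies
\[
\Big|s(\phi)-N\log_2\tfrac43-\tfrac13\log_2N\Big|\le C .
\]
Moreover, $s(\phi)\ge N\log_2\frac43-\frac32$ for all $N$.
\end{thm}

For the Daubechies scaling function with $2N$ vanishing moments, the exponent is $N\log_2\frac43+\frac14\log_2N+O(1)$; see \cite{CC92,Vol92,LS00}. Coiflets therefore gain $\frac1{12}\log_2N+O(1)$ derivatives.

Theorem~\ref{thm:exist} is proved in Subsection~\ref{sub:exist}. We deform \eqref{eq:coif} into a problem that spectral factorization solves, and show that no solution can cross the boundary of a region like \eqref{eq:pos} during the deformation. The main tool is an identity expressing the unknown coefficients as a convolution of two moment sequences. Theorem~\ref{thm:reg} is proved in Subsection~\ref{sub:reg}. The exponent $1/3$ appears because a certain cubic expression in the filter is of exact order $1/N$.

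\section{Wavelet estimation and minimax upper bounds}\label{sec:ub}

Let $\phi$ be a positive Coiflet of order $N$. For a function $f$ known on the grid, set
\[
\tP f(t)=\sum_{k\in\mathbb Z}f_k\,\phi(pt-k),\qquad t\in[0,1],
\]
where $f_k=f(t_k)$ for $0\le k<p$. The other $f_k$ are defined in one of two ways. In the \emph{extrapolated} version, which requires $p\ge2N$, they are the values of the polynomial of degree less than $2N$ through the $2N$ nearest samples. In the \emph{periodic} version, $f_{k+p}=f_k$. Apart from this treatment of the boundary, our estimator is that of \cite{BPRR26}:
\[
\widehat\Gamma=\frac1n\sum_{i=1}^n\tP Y_i\otimes\tP Y_i-\sigma^2\sum_{k=0}^{p-1}\tP1_{\{t_k\}}\otimes\tP1_{\{t_k\}} .
\]
Let $\widehat\lambda_\ell$ be its $\ell$-th largest eigenvalue and $\widehat\psi_\ell$ an associated unit eigenfunction.

\begin{thm}\label{thm:ub}
Let $2N\ge m$. With the extrapolated version, for all $\ell$ and $\Delta$,
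\[
\sup_{\cK_\ell(\Delta)}\E\|\widehat\psi_\ell-\psi_{\ell,\pm}\|^2\le C\big(1\wedge\Delta^{-2}\epsilon_{n,p}^2\big),\qquad
\sup_{\cK_\ell(\Delta)}\E(\widehat\lambda_\ell-\lambda_\ell)^2\le C\epsilon_{n,p}^2,
\]
where $C$ depends only on $(\gamma,\varsigma,m,M,\sigma,N)$. With the periodic version, the same bounds hold over $\cK_\ell^{\rm per}(\Delta)$, and $C$ does not depend on $N$.
\end{thm}

The estimator $0$ of $\lambda_\ell$ has risk at most $M^2\ell^{-2\gamma-2}$, so both bounds of Theorem~\ref{thm:lb} are sharp. For the usual gap $\Delta=\ell^{-\gamma-2}$, the minimax risk for $\psi_\ell$ is of order
\[
1\wedge\ell^{2\gamma+4}\big(n^{-1}+p^{-2\theta}\big).
\]
This settles the two open questions of \cite{BPRR26} for the classes \eqref{eq:class}, under the moment condition of that paper. In the periodic case one may simply take $N=p$, and the eigenfunction estimator is then optimal for every class with $m\le2p$.

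\section{Examples}\label{sec:ex}

\paragraph{Processes.}
The H\"older index attached to \eqref{eq:class} in \cite{BPRR26} is $\alpha=\gamma-2\varsigma$. Our condition on $m$ gives $\theta>\alpha+\frac12$, and $\theta\to\gamma+1$ as $m\to\infty$, whatever the value of $\varsigma$. Brownian motion and the Brownian bridge satisfy \eqref{eq:class} with $\gamma=1$, $\varsigma=0$ and any $m$. Their discretization term is thus $O(p^{-8m/(2m+1)})$, close to $p^{-4}$, while the H\"older theory gives $p^{-2}$.

\paragraph{Filters.}
Write the middle term of \eqref{eq:pos} as $u^NP(u)$ with $u=\sin^2\xi$. The first three filters tabulated by Daubechies have $P=(\sqrt7-1)/4$, $P\approx0.330+0.083u$ and $P\approx0.287+0.074u+0.051u^2$. They are positive. These values are not used in the proofs.

\section*{Conclusion and perspectives}

Positive Coiflets provide orthonormal bases of any prescribed smoothness, and yield optimal FPCA estimators over Karhunen--Lo\`eve classes. We have not proved that the positive filter of a given order is unique, nor that the length $6N$ is minimal. On the statistical side, our lower bound $\Delta^{-2}/n$ uses non-Gaussian scores, and the discretization bound uses repeated eigenvalues away from $\lambda_\ell$. Gaussianity, or gap conditions at every index, may lead to smaller risks.

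\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:lb}}\label{sub:lb}

We use Le Cam's two-point bound \cite[Chapter 2]{Tsy09}: if two laws of the data are at total variation distance at most $1/2$ and their parameters are at distance $D$, the maximal squared risk is at least $D^2/16$.

Let $e_j(t)=\sqrt2\cos(2\pi jt)$ and
\[
\beta=2m+2\varsigma+1,\quad J=\max(\ell+1,\lceil p^{2m/\beta}\rceil),\quad \lambda=\ell^{-\gamma-1},\quad \mu=\tfrac12J^{-\gamma-1}.
\]
Let $\Gamma_0=\sum_{j<2J}\lambda_je_j\otimes e_j$, where $\lambda_j=8\lambda$ for $j<\ell$, $\lambda_\ell=3\lambda+2\Delta$, $\lambda_{\ell+1}=3\lambda$, and $\lambda_j=\mu$ for $\ell+1<j<2J$. With $v=(e_\ell+e_{\ell+1})/\sqrt2$ and $0\le\tau\le\lambda$, put $\Gamma_\tau=\Gamma_0+\tau v\otimes v$.

Only a $2\times2$ block is modified. The $\ell$-th eigenvalue increases by an amount in $[\tau/2,\tau]$, and its gap remains at least $\Delta$. Its eigenfunction turns by the angle $\frac12\arctan(\tau/2\Delta)$. For $M$ large, the Gaussian law with covariance $\Gamma_\tau$ is in $\cK_\ell^{\rm per}(\Delta)$. It suffices to make this change hard to detect for $\tau=\lambda\wedge n^{-1/2}$, and for $\tau=2\mu\asymp\lambda\wedge p^{-\theta}$.

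\emph{Sampling term.} Let $X$ be Gaussian with covariance $\Gamma_0$. Let $\zeta$ be independent of $X$, equal to each of $\pm\sqrt{2n\tau}$ with probability $1/(4n)$, and to $0$ otherwise. Then $X+\zeta v$ has covariance $\Gamma_\tau$, and it is in the class since $\E\zeta^4=2n\tau^2\le2$. The two samples coincide with probability at least $1/2$.

\emph{Discretization term.} Let $q$ be the least multiple of $p$ with $q\ge3J$, and $h(t)=\sqrt2\cos(2\pi qt)v(t)$. This is a unit function orthogonal to $e_1,\dots,e_{2J-1}$, and $h=\sqrt2v$ on the grid. Gaussian processes with covariances $\Gamma_0+\mu h\otimes h$ and $\Gamma_{2\mu}$ therefore give the same law to the data. The first covariance has the same $\ell$-th eigenelements as $\Gamma_0$. It remains to find an eigenbasis of it that satisfies \eqref{eq:class}.

By the Rudin--Shapiro construction \cite{Rud59}, signs can be chosen so that $b_i=\pm e_{J+i}$, $1\le i<J$, satisfy $\|\sum b_i\|_\infty\le C\sqrt J$. Let $\bar b=J^{-1/2}(h+\sum b_i)$. Reflection in the hyperplane orthogonal to $\bar b+h$ maps the $b_i$ and $h$ to the orthonormal functions
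\[
b_i-\frac{\bar b+h}{1+\sqrt J}\quad(1\le i<J)\qquad\text{and}\qquad-\bar b .
\]
We take these as $\psi_{J+1},\dots,\psi_{2J}$, and $\psi_j=e_j$ for $j\le J$. For $k\le m$ we have $p^k\le J^{k+\varsigma+1/2}$. Bernstein's inequality then bounds the $k$-th derivatives of the new functions by $C(J^k+J^{-1/2}q^k)\le CJ^{k+\varsigma}$. \qed

\subsection{Proof of Theorem~\ref{thm:exist}}\label{sub:exist}

The notation introduced here is local to Subsections~\ref{sub:exist}, \ref{sub:reg} and~\ref{sub:lem}.

\subsubsection{A deformation of the equations}

Put $z=e^{-i\xi}$, and then let $z$ be complex. Set
\[
x=\tfrac12(z+z^{-1}),\qquad u=1-x^2,\qquad \tilde F(z)=F(1/z).
\]
Call a function \emph{regular} if it is rational in $z$, with real coefficients and no pole in $\{|z|\le1,\ \re z\ge0\}$. The map $z\mapsto u$ is conformal from the interior of this half-disc onto $\mathbb C\setminus[0,\infty)$, where $x=\sqrt{1-u}$. The half-circle corresponds to $[0,1]$ and the imaginary diameter to $[1,\infty]$.

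We view regular functions as functions of $u$, with values on $[0,\infty)$ taken from above. Schwarz's formula in the variable $\sqrt{-u}$ gives $F=\cP[\re F]$ for regular $F$, where
\[
\cP[f](u)=\sqrt{-u}\int_0^\infty\frac{f(v)}{v-u}\dm(v),\qquad d\mathsf m(v)=\frac{dv}{\pi\sqrt v}.
\]
We also use the moments $f_i=\int_0^\infty v^if\dm$ and the positive operators
\[
\cS f(u)=\sqrt u\int_0^1\frac{f(v)}{u-v}\dm(v)\quad(u>1),\qquad
\cR f(u)=\sqrt u\int_1^\infty\frac{f(v)}{v-u}\dm(v)\quad(0<u<1).
\]

Write $(1-u)^{-1/2}=\sum c_ku^k$; the $c_k$ are positive and decreasing. Let $S_j=x\sum_{k<j}c_ku^k$ and $e_j=(1-S_j)/u^j$. For $j\ge1$, the function $e_j$ is regular and vanishes at $z=0$. Since $e_j=x\sum_ic_{j+i}u^i$ for $|u|<1$, we have $0<e_j\le1$ on $[0,1]$.

Let $\nu\in[0,1]$ and let $P=\sum_{k<N}P_ku^k$ be a real polynomial. Write the Taylor polynomial of degree $2N-1$ of $(1-\nu u^NP)(1-u)^{-1/2}$ as $T=\sum_{k<N}c_ku^k+u^NQ$. There are unique real polynomials $a(z)$ and $b(z)$, respectively even and odd and of degree less than $2N$, such that $a+\tilde a=2P$ and $b+\tilde b=2xQ$. We denote by $a_0$ the value of $a$ at $z=0$. Define
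\begin{gather*}
E=\nu+u^Na,\qquad O=S_N+u^Nb,\qquad \delta=\frac{1-O}{u^N}=e_N-b,\qquad g=a+\nu\delta,\\
\eta=\frac{1-\nu u^NP-xT}{u^{2N}}=e_{2N}-\nu\sum_{k<N}P_ke_{N-k}.
\end{gather*}
The functions $\delta$ and $\eta$ are regular and vanish at $z=0$. From $O+\tilde O=2xT$ we get $\delta+\tilde\delta=2\nu P+2u^N\eta$, and hence
\[
E\tilde E+O\tilde O-1-\nu^2=u^{2N}F_\nu(P),\qquad F_\nu(P):=a\tilde a+\delta\tilde\delta-2\eta .
\]
The left side is a polynomial in $u$ of degree less than $3N$, and $F_\nu(P)$ has no pole at $z=1$. Thus $F_\nu$ maps the polynomials of degree less than $N$ into themselves, and it is polynomial in $(\nu,P)$. Eliminating $\tilde a$ and $\tilde\delta$ gives
\begin{equation}\label{eq:key}
Pg+u^N\delta\eta=\eta+\tfrac12\big(a^2+\delta^2+F_\nu(P)\big).
\end{equation}
Let $\varrho=\re\delta$ and $w=u^{-N}$. By parity, $a$ is real and $O$ is imaginary on $[1,\infty)$. Therefore
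\begin{equation}\label{eq:bdry}
\re a=P,\quad\varrho=\nu P+u^N\eta\quad\text{on }[0,1];\qquad \delta=w+id,\ d\text{ real},\quad\text{on }[1,\infty).
\end{equation}

If $F_1(P)=0$, then $H=(E+O)/2$ is a Coiflet filter of order $N$, because
\begin{equation}\label{eq:H}
1-H(\xi)=\tfrac12u^N(\delta-a),\qquad H(\xi+\pi)=\tfrac12u^Ng,\qquad 1-\re H(\xi)=\tfrac12u^{2N}\eta .
\end{equation}
Conversely, every Coiflet filter has this form. Indeed, the second condition in \eqref{eq:coif} gives the form of $E$ and $O$, and $2(1-\re H(\xi))=|1-H(\xi)|^2+|H(\xi+\pi)|^2$ vanishes to order $4N$ at $0$, which determines $T$. Condition \eqref{eq:pos} reads $0\le P\le5/11$ on $[0,1]$.

\subsubsection{The starting point}

\begin{prop}\label{prop:start}
The equation $F_0(P)=0$ has exactly one solution that is non-negative on $[0,1]$. It satisfies $0<P\le1$ there, and the differential of $F_0$ at $P$ is invertible.
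\end{prop}

\begin{proof}
For $\nu=0$, the functions $\delta$ and $\eta=e_{2N}$ do not depend on $P$, and $F_0(P)=a\tilde a-q$ with $q=-F_0(0)$. Both $\delta$ and $\eta$ have positive real part on $(0,\infty)$, and $\re\eta=w^2$ on $[1,\infty)$. By \eqref{eq:key} with $P=0$ and Lemma~\ref{lem:mom}, the coefficients of $q$ are positive.

For $t\ge0$, the Fej\'er--Riesz theorem gives a unique real even polynomial $a$ without zeros in the closed unit disc such that $a_0>0$ and $a\tilde a=q+t$. Let $P^t=(a+\tilde a)/2$. It is continuous in $t$, and positive on $[0,1]$ for large $t$ because $a/\sqrt t\to1$.

Suppose that $P^t\ge0$ on $[0,1]$. Then $\re a>0$ in the open disc, so $\re(\eta/a)\ge0$ on $[0,\infty)$. Divide \eqref{eq:key} by $a$ and apply Lemma~\ref{lem:mom}: the coefficients of $P^t$ are non-negative, and its constant term is positive. The set of $t\ge0$ with $P^t\ge0$ on $[0,1]$ is thus open and closed, so it contains $0$. On $[0,1]$ we get $0<P^0\le P^0(1)\le1$, the last inequality because $|E|\le1$ at $z=i$.

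Any non-negative solution has $\re a>0$ in the open disc, so it is this Fej\'er--Riesz factor. Finally, an element $\dot a$ of the kernel of the differential satisfies $\re(\dot a/a)=0$ on the circle. Then $\dot a/a$ is an imaginary constant, and it is real at $z=0$, so $\dot a=0$.
\end{proof}

\subsubsection{The a priori bound}

\begin{prop}\label{prop:apriori}
Let $0<\nu\le1$, $F_\nu(P)=0$ and $0\le\nu P\le5/11$ on $[0,1]$. Then $a_0>0$,
\[
P_0\ge a_0/5\qquad\text{and}\qquad\sum_{k\ge1}(P_k)_-<a_0/13 .
\]
In particular, $P\ge a_0/10$ on $[0,1]$. If $\nu=1$, then also $P(u)\ge cu^N$ on $[0,1]$, with $c>0$ absolute.
\end{prop}

\begin{proof}
\textbf{1. A formula for the coefficients.}
We have $P\ne0$, since $F_\nu(0)=-q$. By the maximum principle, $0<\nu\re a\le5/11$ in the open disc, and in particular $a_0>0$. On $[0,1]$ the equation reads
\begin{equation}\label{eq:eta}
2\eta=|a|^2+|\delta|^2 .
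\end{equation}
Hence $\varrho\ge0$ on $[0,\infty)$ by \eqref{eq:bdry}, and $\re\delta\ge0$ in the half-disc.

The function $G=\eta/g$ is regular. Indeed, $\re g>0$ at the points of the half-disc with $|z|<1$ and at $z=\pm i$. So a zero of $g$ lies on the open half-circle and is simple. At such a zero, $(1+\nu^2)P+\nu u^N\eta=0$. If $u>0$, this gives $\eta=0$. If $u=0$, then $a=P=0$ and $\delta=\nu P=0$, so again $\eta=0$.

Let $\kappa=\re G$. Dividing \eqref{eq:key} by $g$ gives
\begin{equation}\label{eq:key2}
P+u^N\delta G=G+\frac{a^2+\delta^2}{2g}.
\end{equation}
On $(1,\infty)$ we have $u^N\delta-1=iu^Nd$, and $d$ has finitely many zeros. Taking imaginary parts there yields $\kappa=w\chi$, where
\begin{equation}\label{eq:chi}
\chi=\frac{2aw+\nu(w^2+d^2-a^2)}{2|g|^2}=\frac1{2\nu}\Big(1-\frac{(1+\nu^2)a^2}{|g|^2}\Big)\ge\frac1{2\nu}\Big(1-\frac{1+\nu^2}{(1+\nu w/a)^2}\Big).
\end{equation}
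The right side of \eqref{eq:key2} tends to $a_0/2$ at infinity, so Lemma~\ref{lem:mom} gives
\begin{equation}\label{eq:conv}
P=\frac{a_0}2+\sum_{j<N}\tau_ju^{N-1-j},\qquad\tau_j=\sum_{i=0}^j\varrho_i\kappa_{j-i}.
\end{equation}
Put $r=\re g$ and $\lambda_*=1/(2+2\nu^2)\ge1/4$. By \eqref{eq:eta} and the Cauchy--Schwarz inequality, $\eta\ge\lambda_*|g|^2$ on $[0,1]$. Since $\kappa=\eta r/|g|^2$ there,
\begin{equation}\label{eq:kappa}
\kappa\ge\lambda_*r\ge P/2\ge0\qquad\text{on }[0,1].
\end{equation}
Negative contributions to \eqref{eq:conv} can therefore come only from $\chi$.

\textbf{2. The function $\chi$ is non-negative on average.}
Let
\[
I(c)=\int_0^1\frac{dt}{(1+ct^2)^2}=\frac1{2(1+c)}+\frac12\int_0^1\frac{dt}{1+ct^2}.
\]
The function $1/I$ is a harmonic mean of positive affine functions, so it is concave. We have $I(0)=1$ and, since $\arctan\sqrt{11/5}<1$, $I(11/5)<\frac5{32}+\frac12\sqrt{5/11}<\frac12$. Consequently
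\[
\bar\chi:=\frac{1-(1+\nu^2)I(11\nu^2/5)}{2\nu}>0 .
\]
In \eqref{eq:chi}, use $\nu/a\ge11\nu^2/5$. This gives a decreasing minorant of $\chi$ whose mean under the probability $\frac N2\sqrt w\,du/u$ on $[1,\infty)$ is $\bar\chi$. By Chebyshev's integral inequality, every non-increasing $f\ge0$ satisfies
\begin{equation}\label{eq:cheb}
\int_1^\infty\chi f\sqrt w\,\frac{du}u\ge\bar\chi\int_1^\infty f\sqrt w\,\frac{du}u .
\end{equation}
For $i\le(N-1)/2$, take $f=u^{i+(1-N)/2}$ to get $\kappa_i\ge\bar\chi/(\pi N)$. Also $\varrho_i\ge1/(\pi N)$. Hence
\begin{equation}\label{eq:smallj}
\tau_j\ge(j+1)\bar\chi/(\pi N)^2\qquad\text{for }j\le(N-1)/2 .
\end{equation}

\textbf{3. A lower bound for $\cS\kappa$.}
Let $D=\cS P$. We claim that, on $(1,\infty)$,
\begin{equation}\label{eq:Sk}
\cS\kappa\ge\frac D2,\qquad 17(\cS\kappa)^2\ge a^2+D^2-a_0^2\ge\frac{(a-D\sqrt{u-1})^2}u .
\end{equation}
The first inequality follows from \eqref{eq:kappa}.

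For the last one, let $d\mu(v)=P(v)(1-v)^{-1/2}\dm(v)$ on $[0,1]$. Poisson's formula in the disc gives
\begin{equation}\label{eq:a}
a_0=\int d\mu,\qquad a(u)=\sqrt{u(u-1)}\int\frac{d\mu(v)}{u-v}\quad(u>1).
\end{equation}
Since $u-1+\sqrt{1-v}\ge u-v$, we get $a\sqrt{u-1}+D\ge a_0\sqrt u$. Now use the identity $(a\sqrt{u-1}+D)^2+(a-D\sqrt{u-1})^2=u(a^2+D^2)$.

For the middle inequality, put $t=\nu w/a$. By \eqref{eq:chi} and $\nu\le1$, we have $\kappa\ge at(\frac12-\frac1{1+2t})$ on $(1,\infty)$. Since $r=a(1+t)$ there,
\[
\lambda_*r+\kappa\ge\lambda_*a+at\,\frac{6t-1}{4(1+2t)}\ge\lambda_*a-\frac a{96}\ge\frac{23}{24}\lambda_*a .
\]
With \eqref{eq:kappa}, this gives on $(0,1)$
\[
\kappa\,\cR r+r\,\cR\kappa\ge r\,\cR(\lambda_*r+\kappa)\ge\tfrac{23}{48}P\,\cR a .
\]
Apply Lemma~\ref{lem:prod} to $G$ and $g$, whose product $\eta$ is real on $[0,1]$, and then to $a$ and $a$:
\[
\cS\kappa\,\cS r\ge\frac{23}{48\pi}\int_0^1\frac{P\,\cR a}{u-v}\,dv,\qquad
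D^2=a_0^2-a^2+\frac2\pi\int_0^1\frac{P\,\cR a}{u-v}\,dv .
\]
The second identity uses Cauchy's formula for $a^2$, which is analytic in $u$ off $[0,1]$. Since $\cS r\le4\cS\kappa$, we obtain $(\cS\kappa)^2\ge\frac{23}{384}(a^2+D^2-a_0^2)$. This proves \eqref{eq:Sk}.

\textbf{4. A pointwise estimate.}
Let $(N-1)/2<j<N$ and $k=N-1-j$. Define
\[
\cT_jf(u)=u^{-1/2}\int_0^uf(v)\sum_{i=0}^j(v/u)^i\dm(v).
\]
Write $\tau_j$ as a double integral and symmetrize it over $\{v<u\}$. Dropping the non-negative part $u\le1$ gives
\begin{equation}\label{eq:tau}
\tau_j\ge-\frac1\pi\int_1^\infty L_j(u)\,u^{-k-1}du,\qquad L_j=\big(\cT_j\kappa+\chi\,\cT_j\varrho\big)_- .
\end{equation}
The interval $[1,u]$ contributes a non-negative amount to $\cT_j\kappa(u)$. This follows from \eqref{eq:cheb} with the non-increasing function
\[
f(v)=1_{\{v<u\}}\,v^{-k/2}\sum_{i=0}^j\cosh\big((i-j/2)\log(u/v)\big).
\]
Therefore
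\begin{equation}\label{eq:Tk}
\cT_j\kappa\ge(1-u^{-j-1})\cS\kappa\ge(1-\sqrt w)\cS\kappa\ge0 .
\end{equation}

Fix $u$ with $L_j(u)>0$. Then $\chi<0$, so \eqref{eq:chi} gives $|d|<a$ and $w<\nu a/2<1/4$. By Lemma~\ref{lem:trunc}, $0\le\cT_j\varrho\le\cT_{N-1}\varrho\le d$.

The numerator of $-\chi$ in \eqref{eq:chi} is at most $\nu(a^2-(d+w)^2)$, so $d+w<a$. For $0\le Z\le d+w$ we have $|g|^2\ge a^2+\nu^2Z^2\ge\nu(a^2+Z^2)$, and hence
\begin{equation}\label{eq:Z}
-\chi\le\frac{a^2-Z^2}{2(a^2+Z^2)} .
\end{equation}
Since $\nu a\le5/11$, the same numerator is also at most $\nu(a^2-d^2)(1-\frac{22}5w)$. We use two elementary inequalities, valid for $t\ge0$:
\[
\frac{t(1-t^2)}{2(1+t^2)}\le\frac5{32},\qquad 1-\frac{22}5t^2\le\frac{16}{15}(1-t).
\]
The first follows from $16t^3\ge12t-4$ and $5t^2-4t+1>0$. The second is $66t^2-16t+1\ge0$. With $t=d/a$ and $t=\sqrt w$ respectively, they give $-\chi d\le(1-\sqrt w)a/6$. By \eqref{eq:Tk},
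\[
0<L_j(u)\le a/6-\cS\kappa .
\]
Now \eqref{eq:Sk} has two consequences. First, $\cS\kappa\ge(a-a_0)/6$, so $L_j(u)\le a_0/6$. Second, $D<a/3$ and $(a-D\sqrt{u-1})^2/u<\frac{17}{36}a^2$. For $u\le4/3$ the left side would exceed $\frac34(1-3^{-3/2})^2a^2>0.48a^2$, which is impossible. We have proved
\begin{equation}\label{eq:L}
L_j\le\tfrac16a_0\,1_{(4/3,\infty)} .
\end{equation}

\textbf{5. Summation.}
By \eqref{eq:conv}, \eqref{eq:smallj}, \eqref{eq:tau} and \eqref{eq:L},
\[
\sum_{k\ge1}(P_k)_-\le\frac{a_0}{6\pi}\sum_{k\ge1}\frac{(3/4)^k}k=\frac{\log4}{6\pi}\,a_0<\frac{a_0}{13}.
\]
It remains to bound $\tau_{N-1}$ for $N\ge2$, the case $N=1$ being covered by \eqref{eq:smallj}. Let
\[
Z(u)=u^{-1/2}\int_0^\infty\varrho(v)\sum_{i<N}\min(1,v/u)^i\dm(v)=\cT_{N-1}\varrho(u)+\frac{Nw}{\pi(N-1/2)} .
\]
The function $\sqrt u\,Z$ is non-increasing, so $du/u\le-2\,dZ/Z$. Wherever $L_{N-1}>0$, we have $\cT_{N-1}\varrho\le Z\le d+w$, and thus $L_{N-1}\le-\chi Z$. For $u\ge2$, \eqref{eq:a} gives $a\le\sqrt2a_0$. Hence, by \eqref{eq:Z},
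\[
\int_2^\infty L_{N-1}\frac{du}u\le\int_0^{\sqrt2a_0}\frac{2a_0^2-Z^2}{2a_0^2+Z^2}\,dZ=\sqrt2\Big(\frac\pi2-1\Big)a_0 .
\]
By \eqref{eq:L}, the integral over $[1,2]$ is at most $\frac16a_0\log\frac32$. Thus $\tau_{N-1}\ge-0.28a_0$, and $P_0\ge a_0/5$.

The negative terms in \eqref{eq:conv} total less than $a_0/2$ on $[0,1]$. So $P(u)\ge u^N\sum_{j\le(N-1)/2}\tau_j$ there, and \eqref{eq:smallj} gives the last assertion.
\end{proof}

\subsubsection{End of the proof}

Let $A_\nu=\frac{13}{12}(\sqrt{1+\nu^2}-\nu)$, so that $\nu A_\nu\le A_1<5/11$. Let $\mathcal U$ be the bounded open set of polynomials of degree less than $N$ with $0<P<1$ on $[0,1]$.

Suppose that $F_\nu(P)=0$, with $\nu>0$ and $P\in A_\nu\overline{\mathcal U}$. At $z=i$ we have $(\nu+P(1))^2=E^2\le1+\nu^2$, that is, $P(1)\le\frac{12}{13}A_\nu$. Since $a_0\le A_\nu$, Proposition~\ref{prop:apriori} gives
\[
0<P(u)<P(1)+a_0/13\le A_\nu\qquad(0\le u\le1).
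\]
Together with Proposition~\ref{prop:start}, this shows that the maps $P\mapsto F_\nu(A_\nu P)$, $0\le\nu\le1$, have no zero on $\partial\mathcal U$. Their Brouwer degree on $\mathcal U$ is therefore constant. It equals $\pm1$ at $\nu=0$ by Proposition~\ref{prop:start}. Hence $F_1$ has a zero in $A_1\mathcal U$, and a positive Coiflet filter exists.

Now let $H$ be any positive Coiflet filter. We have $\re H(\xi)=1+u^NP-\re H(\xi+\pi)\ge u^NP$ and $H(0)=1$, so $\re H>0$ on $(-\pi,\pi)$. An orthogonal filter with $H(0)=1$ and no zero in $[-\pi/2,\pi/2]$ generates an orthonormal wavelet basis \cite[Section 6.3]{Dau92}. The moment conditions follow from \eqref{eq:coif}. This proves (i).

Proposition~\ref{prop:apriori} gives
\begin{equation}\label{eq:l1}
\sum_k|P_k|\le P(1)+2a_0/13\le\sqrt2-1+\tfrac{10}{143}<\tfrac12 .
\end{equation}
So $\eta\le2$ on $[0,1]$, and \eqref{eq:H} yields $1-\re H(\xi)\le\sin^{4N}\xi$ for $|\xi|\le\pi/2$. For $|z_1|,|z_2|\le1$, the bound $(\im z_i)^2\le2(1-\re z_i)$ implies
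\[
\sqrt{1-\re z_1z_2}\le\sqrt{1-\re z_1}+\sqrt{1-\re z_2}.
\]
Thus, for $|\omega|\le\pi$,
\[
\big(1-\re\widehat\phi(\omega)\big)^{1/2}\le\sum_{j\ge1}\sin^{2N}(2^{-j}\omega)\le2\sin^{2N}(\omega/2).
\]
The squared distance in (ii) equals $\pi^{-1}\int_{-\pi}^\pi(1-\re\widehat\phi)$, which is $O(N^{-1/2})$. \qed

\subsection{Proof of Theorem~\ref{thm:reg}}\label{sub:reg}

Here $\nu=1$, the filter is positive, and constants are absolute unless indexed by $\phi$.

\begin{prop}\label{prop:third}
For $N$ larger than an absolute constant, $|g(u)|\asymp N^{-1/3}$ on $[\frac12,\frac9{10}]$.
\end{prop}

\begin{proof}
\textbf{1. Uniform bounds.}
For $u>1$, the rearrangement inequality gives
\[
\sum_{k<j}c_ku^{k-j}\le\sum_{k\ge0}c_ku^{-k-1}=(u(u-1))^{-1/2},
\]
so $|e_j|\le2$. By the maximum principle this bound holds in the whole half-disc, and then $|\eta|\le3$ by \eqref{eq:l1}. As $\eta$ is analytic in $u$ off $[1,\infty)$, we get $|\eta'(u)|\le3/(1-u)$ on $[0,1)$.

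By \eqref{eq:eta}, $b=e_N-\delta$ is bounded on the half-circle. Being an odd polynomial, it is bounded in the disc. Hence $|g|\le C$ on $[1,\infty)$.

\textbf{2. The cubic expression.}
Let $\Xi=(a-\delta)\eta$. On $[0,1]$, $\re\Xi=-u^N\eta^2$. On $[1,\infty)$ we have $a-\delta=\bar g-2w$, so by \eqref{eq:chi}
\[
\re\Xi=|g|^2\kappa-2w\re\eta=w\big(\tfrac12|g|^2-a^2-2\re\eta\big),\qquad|\re\Xi|\le Cw .
\]
Let $\frac12\le u<1$ with $s=N(1-u)\ge1$. Lemma~\ref{lem:conc} gives
\begin{equation}\label{eq:cubic}
|a-\delta|\,\eta=\frac{\Lambda\sqrt u}s+O(s^{-2}),\qquad\Lambda:=N\Big|\int_0^\infty\re\Xi\dm\Big|\le C .
\end{equation}
Next, \eqref{eq:bdry} gives $\delta-a=\cP[u^N\eta1_{[0,1]}+w1_{(1,\infty)}]+i\cR a$ on $(0,1)$. Apply Lemma~\ref{lem:conc} to the first term, and insert \eqref{eq:a} in the second:
\begin{equation}\label{eq:diff}
|a-\delta|=\cR a(u)+O(s^{-1}),\qquad\cR a(u)=\sqrt u\int\frac{d\mu(v)}{\sqrt{1-u}+\sqrt{1-v}} .
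\end{equation}

\textbf{3. The constant $\Lambda$ is bounded below.}
Since $P\ge cu^N$, we have $a_0\ge\mu([1-1/N,1])\ge cN^{-1/2}$, and so $\cR a\ge cs^{-1/2}$. By \eqref{eq:eta},
\begin{equation}\label{eq:par}
4\eta=|a-\delta|^2+|g|^2 .
\end{equation}
For $s$ large, the left side of \eqref{eq:cubic} is therefore at least $cs^{-3/2}$. This dominates the error $O(s^{-2})$. Taking for $s$ a large absolute constant, we find $\Lambda\ge c$ for all $N\ge2s$.

\textbf{4. Conclusion.}
On $[\frac12,\frac9{10}]$ and for large $N$, \eqref{eq:diff} and $a_0\ge cN^{-1/2}$ give $|a-\delta|\asymp a_0$. Then \eqref{eq:cubic} gives $\eta\asymp1/(Na_0)$, and \eqref{eq:par} implies $a_0^3\le C/N$.

Conversely, $\re a\ge0$ gives $|a|^{1/2}\le\sqrt2\re\sqrt a$, so the mean of $|a|^{1/2}$ over the circle is at most $\sqrt{2a_0}$. Hence $|a|\le Ca_0$ at some point of $[\frac12,\frac9{10}]$. There $\eta\le Ca_0^2$ by \eqref{eq:eta}, and so $a_0^3\ge c/N$.

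Thus $a_0\asymp N^{-1/3}$ and $\eta\asymp N^{-2/3}$ on the interval. Finally, $a_0/5\le2P\le|g|\le2\sqrt\eta$.
\end{proof}

We finish with the invariant cycle argument of \cite{CC92,Vol92}. Write $|H(\xi)|=\cos^{2N}(\xi/2)V(\xi)$ and $y=\sin^2(\xi/2)$. For $y\le1/2$ we have $V\le2^N$. For $y\ge1/2$, \eqref{eq:H} gives $V=\frac12(4y)^N|g(u)|$ with $u=4y(1-y)$. Since $|g|\le2\sqrt2$ on $[0,1]$, it follows that $V\le\sqrt2\max(2,4y)^N$.

For $y\le3/4$, we have $\max(2,4y)\le3$. For $y\ge3/4$, the product of these maxima at $\xi$ and $2\xi$ is $\max(8y,64y^2(1-y))\le9$. In both cases equality holds only at $y=3/4$. Therefore
\[
V(\xi)\le B\quad(y\le3/4),\qquad V(\xi)V(2\xi)\le B^2\quad(y\ge3/4)
\]
with $B=\sqrt2\,3^N$. The same holds with $B=CN^{-1/3}3^N$: near $y=3/4$ use Proposition~\ref{prop:third}, and elsewhere the gain is exponential in $N$.

For $|\omega|\ge1$, we have $|\widehat\phi(\omega)|\le|2/\omega|^{2N}\prod_{j\ge1}V(2^{-j}\omega)$. Grouping the factors with $2^j\le|\omega|$ singly or in consecutive pairs gives $|\widehat\phi(\omega)|\le C_\phi|\omega|^{-2N+\log_2B}$. Hence $s(\phi)\ge2N-\log_2B-1$, which proves both lower bounds.

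If $\phi\in C^s$, then $\widehat\phi(\omega)=O(|\omega|^{-s})$, because $\phi$ has compact support. But
\[
|\widehat\phi(2^{j+1}\pi/3)|=|H(2\pi/3)|^j\,|\widehat\phi(2\pi/3)|,
\]
and the last factor is non-zero by Theorem~\ref{thm:exist}(i). So $s(\phi)\le-\log_2|H(2\pi/3)|$, where $|H(2\pi/3)|=\frac12(3/4)^N|g(3/4)|$. Proposition~\ref{prop:third} gives the upper bound for large $N$. For the remaining $N$, use $|g|\ge2P\ge cu^N$. \qed

\subsection{Proof of Theorem~\ref{thm:ub}}

\textbf{1. Sampling inequalities.}
We show that
\begin{equation}\label{eq:samp}
\|\tP f\|^2\le\frac Cp\sum_{k<p}f(t_k)^2,\qquad\|\tP f-f\|\le Cp^{-m}\|f^{(m)}\|_\infty .
\end{equation}
The first bound follows from orthonormality. In the periodic version it is an equality with $C=1$.

The extrapolated operator is local. By Theorem~\ref{thm:exist}(i), it reproduces polynomials of degree less than $2N$. Taylor's formula on each grid cell then gives the second bound.

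In the periodic version, let $f$ be periodic. For $-p/2<r\le p/2$, the errors made on the exponentials $e^{2\pi irt}$ are mutually orthogonal. By Theorem~\ref{thm:exist}(ii), their squared norms are
\[
2\big(1-\re\widehat\phi(2\pi r/p)\big)\le8|\pi r/p|^{2m}.
\]
The remaining part of the Fourier series of $f$ has norm at most $Cp^{-m}\|f^{(m)}\|$. So does its image under $\tP$, by the Cauchy--Schwarz inequality in each residue class modulo $p$. Thus \eqref{eq:samp} holds with $C$ depending only on $m$. The rest of the proof uses nothing else about $\phi$.

\textbf{2. Stochastic error.}
We have $\E\widehat\Gamma=\sum_j\lambda_j\tP\psi_j\otimes\tP\psi_j$. Bounding the operator norm by the Hilbert--Schmidt norm and using \eqref{eq:samp},
\[
\E\|\widehat\Gamma-\E\widehat\Gamma\|_{\mathcal L}^2\le\frac C{np^2}\sum_{k,k'}\operatorname{Var}\big(Y_1(t_k)Y_1(t_{k'})\big)\le\frac{C(M+\sigma^4)}n .
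\]

\textbf{3. Bias.}
Let $r_j=\tP\psi_j-\psi_j$ and $B_i=\sup_{\|f\|=1}\sum_j\lambda_j^i\langle r_j,f\rangle^2$. Then $\|\E\widehat\Gamma-\Gamma\|_{\mathcal L}\le B_1+2\sqrt{B_2}$.

Put $\beta=2m+2\varsigma+1$, $J_*=p^{2m/\beta}$ and $x=(J/J_*)^\beta$ for an integer $J\ge1$. Let $v=\sum_{J\le j<2J}c_j\psi_j$ have unit norm. By \eqref{eq:class}, $\|v^{(m)}\|_\infty^2\le CJ^\beta$, so \eqref{eq:samp} gives $\|\tP v-v\|^2\le Cx$.

For $0<h\le1/p$, Taylor's formula and the equivalence of norms on polynomials of degree less than $m$ give
\[
v(t_k)^2\le C\Big(h^{-1}\int_{t_k}^{t_k+h}v^2+h^{2m}J^\beta\Big).
\]
If $x\ge1$, choose $ph=x^{-1/(2m+1)}$ and sum over $k$. With \eqref{eq:samp}, this yields $\|\tP v-v\|^2\le Cx^{1/(2m+1)}$. By duality, for $\|f\|=1$,
\[
\sum_{J\le j<2J}\langle r_j,f\rangle^2\le C\min\big(x,x^{1/(2m+1)}\big).
\]
Our assumptions imply $\beta/(2m+1)<\gamma+1$ and $2(\gamma+1)<\beta$. Summing over dyadic $J$ therefore gives $B_i\le CJ_*^{-i(\gamma+1)}=Cp^{-i\theta}$ for $i=1,2$.

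Hence $\E\|\widehat\Gamma-\Gamma\|_{\mathcal L}^2\le C\epsilon_{n,p}^2$. The theorem follows from the perturbation bounds $|\widehat\lambda_\ell-\lambda_\ell|\le\|\widehat\Gamma-\Gamma\|_{\mathcal L}$ and $\|\widehat\psi_\ell-\psi_{\ell,\pm}\|\le2\sqrt2\,\Delta^{-1}\|\widehat\Gamma-\Gamma\|_{\mathcal L}$; see \cite[Lemmas 4.2 and 4.3]{Bos00}. \qed

\subsection{Technical lemmas}\label{sub:lem}

The first lemma converts an identity at infinity into a formula for coefficients.

\begin{lem}\label{lem:mom}
Let $F,F^*$ be regular, with real parts $f,f^*$ that are $O(u^{-N})$ as $u\to+\infty$. If $R$ is a polynomial and $R+u^NFF^*\to c$ as $u\to-\infty$, then
\[
R=c+\sum_{j<N}\Big(\sum_{i\le j}f_if^*_{j-i}\Big)u^{N-1-j}.
\]
\end{lem}

\begin{proof}
The moments of order less than $N$ converge absolutely. Expanding $1/(v-u)$ and using dominated convergence, we get $F=-\sqrt{-u}\,\big(\sum_{i<N}f_iu^{-i-1}+o(|u|^{-N})\big)$ as $u\to-\infty$. Multiply this by the same expansion for $F^*$.
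\end{proof}

\begin{lem}\label{lem:prod}
If $F,F^*$ are regular with real parts $f,f^*$, then for $u>1$,
\[
\cS f(u)\,\cS f^*(u)=\frac1\pi\int_0^1\frac{\big(\im(FF^*)+f\,\cR f^*+f^*\cR f\big)(v)}{u-v}\,dv .
\]
\end{lem}

\begin{proof}
The function $\cP[f1_{[0,1]}]$ equals $i\cS f$ on $(1,\infty)$ and $F+i\cR f$ on $(0,1)$. It is bounded, except for at most a logarithmic singularity at $1$. The product $\Pi$ of two such functions is analytic off $[0,1]$, real on the rest of the real axis, and zero at infinity. Cauchy's formula gives $\Pi(u)=\pi^{-1}\int_0^1\im\Pi(v)\,(v-u)^{-1}dv$, which is the claim.
\end{proof}

\begin{lem}\label{lem:trunc}
In the setting of Proposition~\ref{prop:apriori}, $\cT_{N-1}\varrho(u)\le d(u)$ whenever $w\le1/4$.
\end{lem}

\begin{proof}
Since $d=\im\cP[\varrho]$,
\[
d-\cT_{N-1}\varrho=\sqrt u\ \mathrm{p.v.}\!\int_0^\infty\frac{\varrho(v)\min(1,v/u)^N}{u-v}\dm(v).
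\]
The interval $[0,1]$ contributes a non-negative amount. On $[1,\infty)$, where $\varrho(v)=v^{-N}$, substitute $v=ut$ for $v<u$ and $v=u/t$ for $v>u$. This part becomes
\[
\frac w\pi\Big(\int_{1/u}^1\frac{1-t^N}{(1-t)\sqrt t}\,dt-\int_0^{1/u}\frac{t^N}{(1-t)\sqrt t}\,dt\Big).
\]
The first integral is at least $\int_{1/u}^1Nt^{N-1}dt=1-w\ge3/4$. The second is at most $w/(N(1-1/u))\le w/(1-w)\le1/3$.
\end{proof}

The last lemma treats boundary data that are concentrated near $u=1$.

\begin{lem}\label{lem:conc}
Let $N\ge2$. Suppose that $|f(v)|\le C\min(v^N,v^{-N})$ for $v>0$, and $|f'(v)|\le Cv^{N-1}(N+\frac1{1-v})$ on $(0,1)$. Then $N\int|f|\dm=O(1)$. Moreover, for $\frac12\le u<1$ with $s=N(1-u)\ge1$,
\[
\cP[f](u)=-\frac{iN\sqrt u}s\int_0^\infty f\dm+O(s^{-2}).
\]
The implied constants depend only on $C$.
\end{lem}

\begin{proof}
The first claim is immediate. The real part of $\cP[f](u)$ is $f(u)=O(e^{-s})$. In the principal value giving the imaginary part, replace the kernel $1/(v-u)$ by $1/(1-u)$. On $\{|v-u|\le(1-u)/2\}$, each kernel contributes $O(se^{-s/2})$, by the bounds on $f$ and $f'$. Elsewhere the kernels differ by at most $2|v-1|/(1-u)^2$, and $\int|v-1||f|\dm=O(N^{-2})$.
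\end{proof}

\end{document}
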